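\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local SGD Can Stall on ReLU Networks of Any Width,\\ However Small the Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Local (S)GD (FedAvg) can fail on ReLU networks in a way that neither more neurons nor smaller steps can repair. We split ten examples between two clients and train a one-hidden-layer network of arbitrary width in the feature-learning regime. Gradient descent converges linearly to a global minimum. Local GD with $\tau\ge2$ local steps stays a constant away from both optimality and Clarke stationarity, forever and for every schedule of small step sizes. Local SGD on $K$ clients stalls for a number of rounds exponential in $K\tau$. With two or more hidden layers, both methods can converge to a non-stationary point, for an open set of datasets. The cause is that an activation boundary shared by two clients can act as a wall for the averaged model, even when the global loss has no kink there. We then determine what can be guaranteed. Under gradient dissimilarity $\zeta$, the worst-case stationarity error of Local GD is exactly $(1-1/\tau)\zeta$. A vanishing random perturbation shared by the clients removes this error on every ReLU network.
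\end{abstract}

\section{Introduction}
In Local SGD, or FedAvg~\cite{mcmahan}, each client takes $\tau$ gradient steps on its own data and a server averages the results. Since the clients evaluate their gradients at different points, the averaged update is biased. For smooth losses this \emph{client drift} is of second order in the step size. A small or decaying step therefore makes the method follow gradient flow, however heterogeneous the data are.

That argument uses Lipschitz gradients, which ReLU networks do not have. Deng, Kamani and Mahdavi~\cite{deng} addressed this gap for very wide networks that stay near their initialization. Their ``semi gradient Lipschitzness'' inequality bounds the change of the gradient by the distance travelled plus an offset proportional to the loss. The offset does not shrink with the step size, and they control it through the width.

Synchronous SGD needs no such help. On a ReLU network of any size, for almost every initialization and step size scale, its bounded trajectories accumulate only at Clarke stationary points~\cite{davis,bp20}. This leads to the question we study: \textit{does Local (S)GD with small steps inherit this guarantee, at least when the network is wide enough?}

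\medskip\noindent\textbf{Contributions.} The answer is no. Theorem~\ref{thm:gd} gives one dataset on which, at every width and from a small random initialization, GD finds a global minimum while Local GD never approaches a stationary point. Theorem~\ref{thm:sgd} shows that sampling noise needs exponentially many rounds to free the iterates. Theorem~\ref{thm:deep} shows that in deep networks the failure survives perturbation of the data. On the positive side, Theorem~\ref{thm:floor} gives the exact worst-case stationarity error. Theorem~\ref{thm:pos} gives two conditions under which Local (S)GD does reach stationary points, with no requirement on the width. To our knowledge these are the first results showing that client drift on ReLU networks persists as the step size tends to zero.

The mechanism is a \textbf{wall}. Suppose two clients have a kink on the same surface. Near it, one client moves away for all $\tau$ steps, while the other moves towards it and stops on arrival. Their average is pushed back. A smaller step makes the affected layer thinner, but shortens the steps by the same factor, so the average can never jump over it.

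\medskip\noindent\textbf{Notations.} Vectors and weight tuples are bold, and $\|\cdot\|$ is the Euclidean norm of all entries. We write $\sigma(a)=a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The standard basis vectors are $\bm e_i$, and $\mathcal B(\W,\delta)$ is a closed ball. The Clarke subdifferential $\partial\cL(\W)$ is the convex hull of all limits of gradients at points tending to $\W$; any null set of points may be ignored. We call $\W$ \emph{stationary} if $0\in\partial\cL(\W)$.

\section{Related Work}
\noindent\textbf{Local SGD.} Rates for smooth losses are given in~\cite{stich,khaled,woodworth,patel}. With a constant step, the fixed points of FedAvg need not be stationary~\cite{pathak,charles}, but this bias vanishes with the step. With decaying steps, Qiu et al.~\cite{qiu} prove convergence to a stationary point for smooth Kurdyka--\L ojasiewicz objectives. For non-smooth losses, other distributed algorithms have guarantees in the convex case~\cite{palenzuela} and for Goldstein stationarity~\cite{chen}.

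\medskip\noindent\textbf{Convergence Theory of Non-smooth Networks.} Global convergence at large width is proved in~\cite{allen,zou}. At arbitrary width, Davis et al.~\cite{davis} show that the stochastic subgradient method accumulates at stationary points. Backpropagation need not return a subgradient, so it has additional, artificial critical points~\cite{bp21}. Synchronous SGD avoids them almost surely~\cite{bp20,bianchi}. The closest work to ours is that of Pauwels~\cite{pauwels}, who studies incremental methods. These also evaluate the summands at different points, and he proves convergence to the enlarged critical set. We show that for Local (S)GD the enlargement is unavoidable, because artificial critical points become attractors.

\medskip\noindent\textbf{Local (S)GD on Neural Networks.} Convergence for wide networks is established in~\cite{huang,deng,song}, and~\cite{jian} shows that the effect of heterogeneity decays with the width. These analyses keep the network close to its initialization. Theorem~\ref{thm:gd} shows that width alone is not enough.

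\section{Problem Setup}
Client $i\in[K]$ holds a set $S_i$ of $n$ examples with scalar labels, and the objective is
\[
\cL(\W)=\frac1K\sum_{i=1}^K\cL_i(\W),\qquad
\cL_i(\W)=\frac1n\sum_{(\bm x,y)\in S_i}\tfrac12\big(f(\W,\bm x)-y\big)^2,\qquad \cL^*=\inf\cL .
\]

\noindent\textbf{Deep ReLU network.} We use the architecture of~\cite{deng}, with $L$ hidden layers of width $m$:
\[
f(\W,\bm x)=\bm v^\top\sigma(\W_L\,\sigma(\cdots\sigma(\W_1\bm x))),\qquad \bm x\in\R^d .
\]
The output weights $\bm v$ are fixed and all nonzero. For $L=1$ we write $f=\sum_jv_j\sigma(\ip{\bm w_j}{\bm x})$. Gradients are computed by backpropagation with $\sigma'(0)=1/2$.

\medskip\noindent\textbf{Algorithm description.} In round $r=0,1,\dots$, every client starts from the server model $\W(r)$ and takes $\tau$ steps of size $\eta_r>0$. Local GD uses the gradient of $\cL_i$. Local SGD uses the gradient of one example, drawn uniformly from $S_i$ and independently at each step. The mean of the $K$ resulting models is $\W(r+1)$. Local GD with $\tau=1$ is GD on $\cL$.

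\section{Main Results}
The first two theorems concern $L=1$ and the following initializations.

\begin{assumption}[$\rho$-small initialization]\label{ass:init}
We have $\big|\sum_{j:v_j>0}v_j^2/\|\bm v\|^2-\frac12\big|\le\rho$, and $\|\bm w_j(0)\|\le\rho|v_j|/\|\bm v\|^2$ for all $j$.
\end{assumption}

This covers the usual mean-field scaling. If $v_j=\pm1/m$ with random signs and $\|\bm w_j(0)\|\le\rho$, the assumption holds with probability at least $1-2e^{-2\rho^2m}$. Centered Gaussian $\bm w_j(0)$ with standard deviation a small multiple of $\rho/\sqrt{\log m}$ also qualify with high probability.

\begin{theorem}[Local GD]\label{thm:gd}
There are absolute constants $c,C>0$ such that for every $\mu\in(0,2/5]$ there are $\rho,C_\mu>0$ and a dataset with $K=2$, $n=5$, $d=3$ with the following properties. Its inputs are unit vectors at mutual distance at least $c\sqrt\mu$. For every width $m\ge2$, every $\rho$-small initialization and all step sizes with $\eta_r\tau\|\bm v\|^2\le\rho$, we have $\cL^*\le C\mu$ and:
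\begin{enumerate}
\item[(a)] If $\tau=1$, then $\cL(\W(r))-\cL^*\le C_\mu\exp\big(-c\|\bm v\|^2\sum_{q<r}\eta_q\big)$.
\item[(b)] If $\tau\ge\frac6{5\mu}-1$, then every server iterate $\W$, and every limit point $\W$ of these iterates, satisfies
\begin{equation}\label{eq:stuck}
\cL(\W)-\cL^*\ge\frac1{400},\qquad \dist(0,\partial\cL(\W))\ge\frac{\|\bm v\|}{60}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gd}. With $\mu=2/5$, a single dataset defeats every $\tau\ge2$. With $\mu=6/(5(\tau+1))$, the loss of Local GD stays $\Omega(\tau)$ times larger than the limiting loss of GD. The schedule may be constant, decaying or irregular. The factor $\|\bm v\|$ is the natural scale of the gradient.

\begin{theorem}[Local SGD]\label{thm:sgd}
Take $\mu=2/5$ in Theorem~\ref{thm:gd}, let $K$ be even, and give each of the two local datasets to $K/2$ clients. Let $\tau\ge15$, and let the initialization and step sizes be as in Theorem~\ref{thm:gd}. There are absolute constants $c,C>0$ such that, with probability at least $1-10mRe^{-cKτ}$, the iterates $\W(0),\dots,\W(R)$ of Local SGD all satisfy~\eqref{eq:stuck}.

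Minibatch SGD, which evaluates the same number $K\tau$ of stochastic gradients at $\W(r)$ and uses step $\rho/\|\bm v\|^2$, reaches loss $\cL^*+1/800$ within $C$ rounds with probability at least $1-Ce^{-cK\tau}$.\end{theorem}

The proof is in Appendix~\ref{app:sgd}. The dataset behind these two theorems places a pair of opposite inputs on different clients. Deep networks need no such coincidence.

\begin{theorem}[Deep networks]\label{thm:deep}
Fix $L\ge2$, $m\ge2$ and $\bm v$, and let $K=5$, $n=1$, $d=2$. There are a nonempty open set of datasets in $(\mathbb S^1\times\R)^5$, a nonempty open set of initializations, and $c>0$, for which the following holds. For every $\tau\ge2$ and all step sizes with $\sum_r\eta_r=\infty$ and $\sum_r(\eta_r\tau)^2\le c$, Local GD and Local SGD converge to a point $\W_\infty$ with $\dist(0,\partial\cL(\W_\infty))\ge1/10$.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. We now turn to positive results, which are proved in Appendix~\ref{app:pos}. The first applies to any locally Lipschitz semialgebraic objective, and so to every ReLU network.

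\begin{theorem}[Exact stationarity error]\label{thm:floor}
Let $\cL$ be locally Lipschitz and semialgebraic. Suppose client $i$ runs Local GD with a locally bounded gradient oracle $\bm g_i$. Suppose that at every point visited, $\bar{\bm g}=\frac1K\sum_i\bm g_i$ lies in $\partial\cL$ and $\max_i\|\bm g_i-\bar{\bm g}\|\le\zeta$. If $\eta_r\to0$, $\sum_r\eta_r=\infty$ and the iterates are bounded, then some limit point $\W$ satisfies
\[
\dist(0,\partial\cL(\W))\le(1-1/\tau)\,\zeta .
\]
For every $\tau$ and $\zeta>0$ there is a two-client example on $\R$ in which the iterates converge and equality holds, for every schedule and every positive starting point.
\end{theorem}

\begin{theorem}[Convergence to stationary points]\label{thm:pos}
Run Local GD or Local SGD on a ReLU network of any width, with any $\tau$, $\sum_r\eta_r=\infty$ and $\sum_r\eta_r^2<\infty$. Almost surely on the event that the iterates are bounded:
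\begin{enumerate}
\item[(a)] If $L=1$ and every collection of at most $d$ of the $Kn$ inputs is linearly independent, then every nonzero limit point is stationary.
\item[(b)] Let $L$ and the data be arbitrary. Suppose all clients start round $r$ from $\W(r)+\delta_r\bm\xi_r$, where $\bm\xi_r$ is a fresh uniform point of the unit ball, and the server adds their mean displacement to $\W(r)$. If $\delta_r\to0$ and $\eta_r/\delta_r\to0$, then every limit point is stationary.
\end{enumerate}
\end{theorem}

Part (a) explains why Theorem~\ref{thm:gd} uses dependent inputs, and Theorem~\ref{thm:deep} shows that part (a) is false for $L\ge2$. The modification in part (b) costs no extra communication.

\medskip\noindent\textbf{Comparison to related bounds on Local SGD.} In the smooth theory, heterogeneity enters through terms that vanish with $\eta\tau$, so it affects only the rate. Here it affects the limit. Two local steps can already leave a gradient of size $\zeta/2$.

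\medskip\noindent\textbf{Comparison to related work on ReLU networks.} Our examples lie outside the regime of~\cite{deng}. At their initialization, $\|\bm w_j\|\|\bm v\|^2/|v_j|$ is typically of order $\sqrt m$, whereas Assumption~\ref{ass:init} makes it a small constant. Also, the analyses~\cite{allen,zou} on which they build fix one input coordinate, which excludes opposite inputs.

\section{Overview of Proof Techniques}
\subsection{Main Technique}
The negative results use three ingredients: (i) \textbf{walls}, (ii) \textbf{kinks that cancel in the global loss}, and (iii) \textbf{a transient that moves every neuron behind the wall}.

\medskip\noindent\textbf{Walls.} Suppose that near a point $\W^*$ we have $\cL_i=\Phi_i+\Psi_i\,\sigma(z)$, where $\Phi_i,\Psi_i,z$ are $C^1$, $z(\W^*)=0$ and $\bm\nu=\nabla z(\W^*)\ne0$. Client $i$ uses the gradient $\nabla\Phi_i+\sigma(z)\nabla\Psi_i+\sigma'(z)\Psi_i\nabla z$. Its normal velocities at $\W^*$ on the sides $z<0$ and $z>0$ are, respectively,
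\[
q_i=-\ip{\nabla\Phi_i(\W^*)}{\bm\nu},\qquad p_i=q_i-\Psi_i(\W^*)\|\bm\nu\|^2 .
\]
GD passes from $z>0$ to $z<0$ if $\sum_ip_i$ and $\sum_iq_i$ are both negative. For Local GD the relevant quantity is
\[
\Gamma_\tau=\tau\sum_{i:p_i>0}p_i-\sum_{i:p_i\le0}\big(|p_i|+(\tau-1)q_i^-\big).
\]

\begin{lemma}[Wall criterion]\label{lem:wall}
For each $\gamma>0$ there are a neighborhood $\mathcal U$ of $\W^*$ and $c>0$ such that, if $\Gamma_\tau\ge\gamma\tau$, every round of Local GD with $\eta\tau\le c$ that starts in $\mathcal U\cap\{z>0\}$ ends in $\{z>0\}$. The same $\mathcal U$ and $c$ work for all sufficiently small $C^1$ perturbations of the $\Phi_i$ and $\Psi_i$.
\end{lemma}

Conflicting labels can create a wall at an ordinary activation boundary of any network, without affecting GD.

\begin{corollary}\label{cor:wall}
In a network of any depth, suppose that exactly one pre-activation $z$ vanishes at $\W^*$, and that it belongs to an input $\bm x$ held by clients $1$ and $2$. Write $f(\cdot,\bm x)=\Phi+\Psi\sigma(z)$ near $\W^*$, and assume $\Psi(\W^*)\ne0$ and $\nabla z(\W^*)\neq0$. Add $\Delta$ to the label of $\bm x$ at client $1$ and subtract $\Delta$ at client $2$. This changes $\cL$ only by a constant. For all large $\Delta$, the conclusion of Lemma~\ref{lem:wall} holds for $z$ or for $-z$, for every $\tau\ge2$.
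\end{corollary}

\noindent\textbf{Cancelling Kinks.} We use data that are invariant under $(\bm x,y)\mapsto(-\bm x,-y)$. On such data, bias-free ReLU networks trained from a small initialization are known to behave like linear models~\cite{lyu,zhang}. Each neuron is active on exactly one of $\pm\bm x$, so GD barely notices the kinks. Splitting one pair between the clients exposes its kink to Local GD.

\medskip\noindent\textbf{Moving Every Neuron.} A random initialization puts half of the neurons beyond the wall, and these could fit the data. We arrange the remaining examples so that their initial gradient carries all neurons behind the wall. That force later decays to a level $\mu$, which is too weak to stop GD but strong enough to maintain the wall.

\subsection{Sketch of the Proof}
Let $z_j$ be the rescaled coordinate of neuron $j$ normal to the wall. In Theorem~\ref{thm:gd} the trapped side is $z_j<0$.

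\noindent\textbf{Step 1: Entering the trap.} While the outputs are small, each $z_j$ decreases at a constant rate. The neurons soon form tight clusters with $z_j<0$.

\noindent\textbf{Step 2: Staying in the trap.} With rescaled step $h$, one client lowers $z_j$ by at least about $\mu\tau h$ in a round. The other raises it to at most about $(1-\mu)h$. The mean is negative once $\mu(\tau+1)$ exceeds $1$ by a margin, whatever $h$ is.

\noindent\textbf{Step 3: The trap is not stationary.} At the wall, the two clients' forces add up to about $1-2\mu>0$ on both sides. GD therefore crosses it, and we compare GD with linear regression to show that it converges.

\section{Discussion and Future Works}
On ReLU networks, Local (S)GD with vanishing steps is not in general a discretization of gradient flow. Our negative results are worst-case constructions, and they leave several questions open.

\medskip\noindent\textbf{Deep networks from random initialization.} Theorem~\ref{thm:deep} holds on an open set of initializations. We have no high-probability version, and no measurement of how often walls matter on real data.

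\medskip\noindent\textbf{Other federated methods and larger steps.} We treat plain averaging with small $\eta\tau$. We do not know whether control variates~\cite{scaffold} remove all non-stationary attractors.

\medskip\noindent\textbf{Rates.} Theorems~\ref{thm:floor} and~\ref{thm:pos} are asymptotic and assume bounded iterates, like their synchronous counterparts. Quantitative versions would be useful.

\appendix
\section{Proof of Theorem~\ref{thm:gd} (Local GD)}\label{app:gd}
We treat Local GD and Local SGD together, with $K/2$ clients of each of two types. Let $\kappa>0$ be a sufficiently small absolute constant, and let $\rho\le\kappa^2\mu$. In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$.

\medskip\noindent\textbf{The dataset.} Put $\alpha=\sqrt{\kappa\mu}$ and $\beta=\sqrt{1-\alpha^2}$. For $i=1,2$ put $\bm a_i=\beta\bm e_i-\alpha\bm e_3$. Label the set $X=\{\bm e_1,\bm e_2,\bm e_3,\bm a_1,\bm a_2\}$ by
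\[
y(\bm e_i)=\frac{2-\mu}\alpha,\qquad y(\bm a_i)=\frac{2+\mu}\alpha\quad(i=1,2),\qquad y(\bm e_3)=1,
\]
and set $y(-\bm x)=-y(\bm x)$. Clients of type $1$ hold $\pm\bm e_1,\pm\bm a_1,\bm e_3$. Clients of type $2$ hold $\pm\bm e_2,\pm\bm a_2,-\bm e_3$. These ten unit vectors are at mutual distance at least $\alpha$.

\medskip\noindent\textbf{Rescaled dynamics.} Let $\bm u_j=\|\bm v\|^2\bm w_j/v_j$ and $\lambda_j=v_j^2/\|\bm v\|^2$. For $s\in\{+,-\}$ let $J_s=\{j:sv_j>0\}$ and $\pi_s=\sum_{J_s}\lambda_j$. By Assumption~\ref{ass:init}, $\|\bm u_j(0)\|\le\rho$ and $\pi_s\in[0.49,0.51]$. Define
\[
F_s(\bm x)=s f(\W,s\bm x)=\sum_{j\in J_s}\lambda_j\ip{\bm u_j}{\bm x}^+-\sum_{j\in J_{-s}}\lambda_j\ip{\bm u_j}{\bm x}^- .
\]
Let $h=\eta_r\|\bm v\|^2/5$ and $H=\tau h\le\rho$, and let $\theta_r$ be the sum of $H$ over the rounds before round $r$.

For $\bm x\in X$, we say that the example $s\bm x$ \emph{acts on} the neurons of $J_s$ with $\ip{\bm u_j}{\bm x}>0$ and on those of $J_{-s}$ with $\ip{\bm u_j}{\bm x}<0$. In one local step it adds
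\begin{equation}\label{eq:step}
h\,\omega\,\big(y(\bm x)-F_s(\bm x)\big)\,\bm x
\end{equation}
to each such $\bm u_j$, and half of this to each $\bm u_j$ with $\ip{\bm u_j}{\bm x}=0$. In Local GD the weight $\omega$ is $1$. In Local SGD it is $5$ for the sampled example and $0$ for the others.

We use the \emph{coordinates} $t_j^i=\alpha\ip{\bm u_j}{\bm e_i}$ for $i=1,2$ and $z_j=\ip{\bm u_j}{\bm e_3}$, so that $\alpha\ip{\bm u_j}{\bm a_i}=\beta t_j^i-\alpha^2z_j$. The \emph{residuals}
\[
A_s^i=2+\mu-\alpha F_s(\bm a_i),\qquad B_s^i=2-\mu-\alpha F_s(\bm e_i),\qquad E_s=1-F_s(\bm e_3)
\]
are $2$-Lipschitz in the maximum norm of the coordinates. By~\eqref{eq:step}, on a neuron on which it acts,
\begin{itemize}
\item $s\bm a_i$ adds $h\omega\beta A_s^i$ to $t_j^i$ and $-h\omega A_s^i$ to $z_j$;
\item $s\bm e_i$ adds $h\omega B_s^i$ to $t_j^i$, for $i=1,2$;
\item $s\bm e_3$ adds $h\omega E_s$ to $z_j$.
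\end{itemize}
In particular, in a round that starts with coordinates $O(1)$, all coordinates and residuals change by $O(H)$.

Call a round \emph{regular} if each of the following quantities, averaged over the $\tau$ steps and the $K/2$ clients holding the relevant examples, lies in $[1-\kappa,1+\kappa]$:
\begin{itemize}
\item for each $j$ and $\bm x\in X\setminus\{\bm e_3\}$, the total weight with which the two examples $\pm\bm x$ act on neuron $j$;
\item the weight of $\bm e_3$, and the weight of $-\bm e_3$.
\end{itemize}
In Local GD all these quantities equal $1$, so every round is regular.

\subsection{Proof of Technical Lemmas}
Let $Q(\bm b)=\frac1{10}\sum_{\bm x\in X}(y(\bm x)-\ip{\bm b}{\bm x})^2$, with minimizer $\bm b^*$. The matrix $\mathbf G=\sum_{\bm x\in X}\bm x\bm x^\top$ satisfies $\mathbf I\preceq\mathbf G\preceq5\mathbf I$.

\begin{lemma}[The optimum]\label{lem:opt}
We have $\ip{\bm b^*}{\bm x}>0$ for all $\bm x\in X$, and $\cL^*=Q(\bm b^*)=O(\mu/\kappa)$. If $z_j\le0.01$ for all $j$, then $\cL-\cL^*\ge1/400$.
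\end{lemma}
\begin{proof}
For fixed $b_3$, the minimum of $Q$ over $b_1,b_2$ is attained at $b_i=\big(y(\bm e_i)+\beta y(\bm a_i)+\alpha\beta b_3\big)/(1+\beta^2)$. Its value is
\[
\frac1{10}\Big[(1-b_3)^2+\frac2{2-\alpha^2}\Big(\frac{2\mu+(1-\beta)(2-\mu)}\alpha+\alpha b_3\Big)^2\Big].
\]
Minimizing gives $b_3^*=1-2\mu+O(\alpha^2)\ge0.19$, and then $b_1^*=b_2^*\ge1/\alpha$. This proves positivity on $X$. Taking $b_3=1$ gives $Q(\bm b^*)=O(\mu^2/\alpha^2+\alpha^2)=O(\mu/\kappa)$.

Put $\bm b=\frac12\sum_j\lambda_j\bm u_j$. Then $F_+(\bm x)+F_-(\bm x)=2\ip{\bm b}{\bm x}$, so by convexity
\[
\cL=\frac1{20}\sum_{\bm x\in X}\sum_s(y(\bm x)-F_s(\bm x))^2\ge Q(\bm b)\ge Q(\bm b^*)+\frac{(b_3^*-b_3)^2}{10}.
\]
The value $Q(\bm b^*)$ is attained by $\bm u_j=\bm b^*/\pi_s$ for $j\in J_s$. The last claim follows from $0.18^2/10>1/400$.
\end{proof}

As long as all coordinates are at most $1$ in absolute value, a step changes them by $O(h)$. Hence there is an absolute $C_0\ge1$ such that, throughout every round with $\theta_r<\kappa$, all coordinates lie in $[-C_0\kappa,C_0\kappa]$. Call this box $\mathcal I$.

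Put $D=2C_0\kappa$ and $T_s^i=\sum_{J_s}\lambda_jt_j^i$. The \emph{trap} $\mathcal T$ is the set of parameters such that, for all $i,j,s$:
\begin{enumerate}
\item[(T1)] $t_j^i\ge\kappa/2$ and $T_s^i\le2+\mu/50$;
\item[(T2)] $-13\le z_j<0$;
\item[(T3)] two neurons of the same group $J_s$ differ by at most $D$ in each coordinate.
\end{enumerate}
Conditions (T1) and (T3) give $t_j^i\le5$, so all coordinates are $O(1)$ on $\mathcal T$.

\begin{lemma}[Entering the trap]\label{lem:enter}
Let $r$ be the first index with $\theta_r\ge\kappa$. If all earlier rounds are regular, then $\W(r)\in\mathcal T$.
\end{lemma}
\begin{proof}
On $\mathcal I$ we have $A_s^i=2+\mu+O(\kappa)$, $B_s^i=2-\mu+O(\kappa)$ and $E_s=1+O(\kappa)$, for both signs $s$. Only clients of type $i$ change $t_j^i$. So a regular round increases $t_j^i$ by $\frac H2(4+O(\kappa))\ge H$. It changes $z_j$ by at most $-H(2+\mu)+H+O(\kappa H)\le-H/2$. At round $r$ we therefore have $t_j^i\ge\kappa-\rho\ge\kappa/2$ and $z_j\le\rho-\kappa/2<0$. The remaining conditions hold because $\W(r)\in\mathcal I$.
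\end{proof}

\begin{lemma}[Staying in the trap]\label{lem:stay}
Assume $\mu(\tau+1)\ge6/5$ for Local GD, or $\mu\tau\ge6$ for Local SGD. Then a regular round that starts in $\mathcal T$ ends in $\mathcal T$.
\end{lemma}
\begin{proof}
All local iterates satisfy $t_j^i\ge\kappa/4$ and $-14\le z_j\le\kappa/4$. Thus $\ip{\bm u_j}{\bm x}>0$ for all $\bm x\in X\setminus\{\bm e_3\}$. For these $\bm x$, the example $s\bm x$ acts on exactly the group $J_s$, and moves all its neurons by the same vector. Fix $s$. Writing $T$ for the value of $T_s^i$ at the start of the round, we have throughout the round
\begin{equation}\label{eq:AB}
A_s^i=\mu+(2-T)+O(\kappa\mu)\in[0.97\mu,\,2.5],\qquad B_s^i=-\mu+(2-T)+O(\kappa\mu).
\end{equation}

\noindent\textbf{Step 1: The coordinates $t_j^i$.} The round changes $t_j^i$, for every $j\in J_s$, by the same amount
\[
H\big[(2-T)+O(\kappa)(\mu+|2-T|)\big].
\]
So (T3) persists for these coordinates. If $T\le1$, the change is positive. If $T>1$, then $t_j^i\ge1$ for all $j\in J_s$ by (T3). In both cases $t_j^i\ge\kappa/2$ afterwards. If $T\ge2+\mu/100$, the change is negative. Otherwise the new value of $T_s^i$ is at most $2+\mu/100+O(H)$. Hence (T1) persists.

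\noindent\textbf{Step 2: Clients holding $s\bm e_3$.} This example does not act on a neuron of $J_s$ with $z_j<0$. By~\eqref{eq:AB}, the other examples can only lower $z_j$. So the $z_j$ with $j\in J_s$ stay negative and move in parallel. By regularity, the mean final value of $z_j$ over these clients is less than $-0.96\mu\tau h$.

\noindent\textbf{Step 3: Clients holding $-s\bm e_3$.} By Step 2 applied to $-s$, the neurons of $J_{-s}$ have $z_k<0$ on these clients. Therefore
\begin{equation}\label{eq:E}
E_{-s}=1+\sum_{k\in J_s}\lambda_kz_k^-\in[1,9].
\end{equation}
One step shifts all $z_j$, $j\in J_s$, by a common nonpositive amount, and adds $h\omega E_{-s}\sigma'(-z_j)$. The added term lies in $[0,45h]$ and is nonincreasing in $z_j$. A difference $z_k-z_j\in[0,D]$ thus becomes a number in $[-45h,D]\subset[-D,D]$. So (T3) holds along the local trajectories, and hence for their average.

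Let $M=(1.01-0.97\mu)h$ for Local GD and $M=5.05h$ for Local SGD. We show by induction over the steps that $z_j\le M$ for $j\in J_s$. If $z_j>0$, the step does not raise it. If $z_j<-\kappa$, it remains negative. If $-\kappa\le z_j\le0$, then (T3) and~\eqref{eq:E} give $E_{-s}\le1+\kappa+D\le1.01$. The new value is then at most $M$; for Local GD we also use that the common shift is at most $-0.97\mu h$.

\noindent\textbf{Step 4: Averaging.} The new server value of $z_j$ is less than $\frac12(M-0.96\mu\tau h)$. For Local GD this is negative because $0.96\mu(\tau+1)\ge1.152>1.01$. For Local SGD it is negative because $0.96\mu\tau\ge5.76>5.05$.

It remains to check $z_j\ge-13$. This is clear if $z_j\ge-12.5$ at the start of the round. Otherwise all of $J_s$ stays below $-12$ during the round, and~\eqref{eq:E} gives $E_{-s}\ge6.8$. The round then changes $z_j$ by at least $H\big(3.4(1-\kappa)-2.5(1+\kappa)\big)>0$. Hence (T2) persists.
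\end{proof}

\begin{lemma}[No stationary points]\label{lem:grad}
On the closure of $\mathcal I\cup\mathcal T$ we have $\dist(0,\partial\cL)\ge\|\bm v\|/60$.
\end{lemma}
\begin{proof}
Consider a point whose coordinates are within $\kappa/4$ of this set and at which no pre-activation vanishes. There
\begin{equation}\label{eq:N}
\nabla_{\bm w_j}\cL=-\frac{v_j}{10}\bm N_j,\qquad \bm N_j=\sum_{\bm x\in X}\big(y(\bm x)-F_{s(j,\bm x)}(\bm x)\big)\bm x,
\end{equation}
where $s(j,\bm x)\bm x$ is the one of $\pm\bm x$ that acts on $j$. Let $A^i,B^i,E$ be the corresponding residuals.

We have $E\ge1-O(\kappa)$, since every $z_k$ is at most $O(\kappa)$. We also have $A^i-B^i=2\mu+O(\kappa)$. Near $\mathcal I$ this is immediate. Near $\mathcal T$, all $\ip{\bm u_k}{\bm e_i}$ and $\ip{\bm u_k}{\bm a_i}$ are positive, so for $j\in J_s$,
\[
A^i-B^i=2\mu+(1-\beta)T_s^i+\alpha^2\sum_{k\in J_s}\lambda_kz_k .
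\]
With $\bm d=\bm e_3+\frac\alpha2(\bm e_1+\bm e_2)$, it follows that
\[
\ip{\bm N_j}{\bm d}=E-\frac12\sum_{i=1}^2\big(A^i-B^i+(1-\beta)A^i\big)\ge1-2\mu-O(\kappa)\ge0.18 .
\]
So the inner product of $\nabla\cL$ with the fixed direction $(v_j\bm d)_j$ is at most $-0.018\|\bm v\|^2$. This inequality passes to limits and convex hulls. The direction has norm at most $1.01\|\bm v\|$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}
\noindent\textbf{Part (b).} By Lemmas~\ref{lem:enter} and~\ref{lem:stay}, every server iterate lies in $\mathcal I\cup\mathcal T$. On the closure of this set $z_j\le0.01$, so Lemmas~\ref{lem:opt} and~\ref{lem:grad} give~\eqref{eq:stuck}.

\medskip\noindent\textbf{Part (a), Step 1: Comparison with linear regression.} GD adds $\frac h2\bm N_j$ to $\bm u_j$, with $\bm N_j$ as in~\eqref{eq:N} and the two signs averaged when $\ip{\bm u_j}{\bm x}=0$. Define $\bm b_0=0$ and $\bm b_{r+1}=\bm b_r+\frac h4\mathbf G(\bm b^*-\bm b_r)$. Then $\|\bm b_r-\bm b^*\|\le e^{-\theta_r/4}\|\bm b^*\|$.

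Let $\Delta_r=\max_j\|\bm u_j(r)-2\bm b_r\|$. If every $\bm u_j$ equals $2\bm b_r$, then $F_s(\bm x)=\ip{\bm b_r}{\bm x}+(2\pi_s-1)|\ip{\bm b_r}{\bm x}|$. Hence, for both signs,
\[
|F_s(\bm x)-\ip{\bm b_r}{\bm x}|\le\Delta_r+4\rho\|\bm b^*\|.
\]
Since $\sum_{\bm x\in X}(y(\bm x)-\ip{\bm b_r}{\bm x})\bm x=\mathbf G(\bm b^*-\bm b_r)$, we obtain
\begin{equation}\label{eq:gron}
\Delta_{r+1}\le\Delta_r+C_1h(\Delta_r+\rho),\qquad\text{and so}\qquad\Delta_r\le2\rho e^{C_1\theta_r},
\end{equation}
where $C_1$ depends only on $\mu$.

Let $\varepsilon=\min\{\frac1{100},\frac1{10}\min_{\bm x\in X}\ip{\bm b^*}{\bm x}\}$. Choose $\theta^*$ with $e^{-\theta^*/4}\|\bm b^*\|\le\varepsilon$. Then take $\rho$ so small that $2\rho e^{C_1(\theta^*+1)}\le\varepsilon$ and $2\rho\|\bm b^*\|\le\varepsilon$. Put $\bm U_s=\sum_{J_s}\lambda_j\bm u_j$. At the first round with $\theta_r\ge\theta^*$,
\begin{equation}\label{eq:near}
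\|\bm u_j-2\bm b^*\|\le3\varepsilon\quad\text{for all }j,\qquad\|\bm U_s-\bm b^*\|\le3\varepsilon .
\end{equation}
Before that round, the loss is bounded in terms of $\mu$.

\medskip\noindent\textbf{Step 2: Linear convergence.} While $\ip{\bm u_j}{\bm x}>0$ for all $j$ and all $\bm x\in X$, we have $F_s(\bm x)=\ip{\bm U_s}{\bm x}$. The neurons of $J_s$ then move in parallel, and each step multiplies $\bm U_s-\bm b^*$ by the contraction $\mathbf I-h\pi_s\mathbf G/2$. After~\eqref{eq:near}, each neuron is therefore displaced by at most $6\varepsilon/\pi_s\le13\varepsilon$. It stays within $16\varepsilon$ of $2\bm b^*$, so positivity persists. Finally,
\begin{equation}\label{eq:gap}
\cL-\cL^*=\frac12\sum_s\big(Q(\bm U_s)-Q(\bm b^*)\big)\le\frac14\sum_s\|\bm U_s-\bm b^*\|^2\le C_\mu e^{-0.49\,\theta_r}.
\end{equation}
Since $\theta_r=\frac15\|\bm v\|^2\sum_{q<r}\eta_q$, this proves (a).\qed

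\section{Proof of Theorem~\ref{thm:sgd} (Local SGD)}\label{app:sgd}
Regularity of a round involves $4m+2$ averages. Each has $K\tau/2$ terms in $[0,5]$, and each term has conditional mean $1$ given the earlier samples. By the Azuma--Hoeffding inequality, a round is irregular with probability at most
\[
2(4m+2)e^{-\kappa^2K\tau/25}\le10m\,e^{-\kappa^2K\tau/25}.
\]
We have $\mu\tau\ge6$. If the first $R$ rounds are regular, Lemmas~\ref{lem:opt}--\ref{lem:grad} therefore give~\eqref{eq:stuck} for $\W(0),\dots,\W(R)$.

A round of Minibatch SGD is a GD step with $h=\rho/5$ in which the ten examples carry random weights. By Hoeffding's inequality, all ten weights are within $\rho$ of $1$ except with probability $20e^{-\rho^2K\tau/25}$. Such weights preserve~\eqref{eq:gron} if $C_1$ is chosen large enough. Thus~\eqref{eq:near} holds after $\lceil5\theta^*/\rho\rceil$ rounds, which is an absolute constant because $\mu$ is fixed. The first inequality in~\eqref{eq:gap} then gives $\cL-\cL^*\le4.5\varepsilon^2<1/800$.\qed

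\section{Proof of Theorem~\ref{thm:deep} (Deep Networks)}\label{app:deep}
\subsection{Proof of Technical Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Take $\varepsilon>0$ smaller than $\gamma/(2K)$ and than every positive $p_i$. By continuity, we can choose $\mathcal U$ and $c$ so that the following holds during the round, also after a small perturbation. A step of client $i$ changes $z$ by at least
\[
\eta(p_i-\varepsilon)\ \text{ if }z>0,\qquad \eta(q_i-\varepsilon)\ \text{ if }z<0,\qquad \eta(\min(p_i,q_i)-\varepsilon)\ \text{ if }z=0 .
\]
Moreover, the value of $z$ at the averaged model is within $\varepsilon\eta\tau$ of the average of its local values.

A client with $p_i>0$ stays in $\{z>0\}$ and ends with $z\ge\eta\tau(p_i-\varepsilon)$. For a client with $p_i\le0$, let $t\in\{0,\dots,\tau-1\}$ be the last of these times at which $z\ge0$. The step taken at time $t$ loses at most $\eta(|p_i|+\varepsilon)$ if $t=0$, since then $z>0$. It loses at most $\eta(|p_i|+q_i^-+\varepsilon)$ if $t\ge1$. Each of the remaining $\tau-1-t$ steps loses at most $\eta(q_i^-+\varepsilon)$. So this client ends with $z\ge-\eta\big(|p_i|+(\tau-1)q_i^-+\tau\varepsilon\big)$. The averaged model therefore has $z\ge\eta(\Gamma_\tau/K-2\tau\varepsilon)>0$.
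\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wall}]
Up to constants, the relabeling subtracts $\frac\Delta nf(\cdot,\bm x)$ from $\cL_1$ and adds it to $\cL_2$. So $\cL$ changes by a constant. Put $q=\ip{\nabla\Phi(\W^*)}{\bm\nu}$ and $p=q+\Psi(\W^*)\|\bm\nu\|^2\ne q$. As $\Delta\to\infty$, the velocities $(p_i,q_i)$ of clients $1$ and $2$ are $\pm\frac\Delta n(p,q)+O(1)$, and those of the other clients do not change.

If $p(p-q)>0$, then $|p|>(q\operatorname{sign}p)^+$, and
\[
\Gamma_\tau\ge\frac\Delta n(\tau-1)\big(|p|-(q\operatorname{sign}p)^+\big)-O(\tau)\ge\tau
\]
for large $\Delta$ and all $\tau\ge2$. Otherwise $q(q-p)>0$, because the two products sum to $(p-q)^2$. Using $\sigma(z)=z+\sigma(-z)$ to replace $z$ by $-z$ turns $(p,q)$ into $(-q,-p)$, and the first case applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
Since $n=1$, the two algorithms coincide.

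\medskip\noindent\textbf{Step 1: A shared kink that survives perturbation.} Take distinct unit vectors $\bm x_1,\dots,\bm x_5$ in the open positive quadrant, in angular order. Define $\W^*$ as follows.
\begin{itemize}
\item In layers $1,\dots,L-2$, the first two neurons copy the two input coordinates.
\item In layer $L-1$, the pre-activation of the first neuron is positive on $\bm x_1,\bm x_2,\bm x_3$ and negative on the other inputs. That of the second neuron is positive on $\bm x_3,\bm x_4,\bm x_5$ and negative on the others. Call the outputs of these neurons $o_1,o_2$.
\item In layer $L$, the first neuron has weights $(0,1,0,\dots,0)$. Let $z$ denote its weight on $o_1$.
\item Every other neuron has weights $(-1,-1,0,\dots,0)$, and so is strictly inactive on all five inputs.
\end{itemize}
Write $\W=(\mathbf Y,z)$. For all nearby weights and inputs, we have $f(\W,\bm x_k)=v_1o_1(\bm x_k)\sigma(z)$ for $k=1,2$, and $f(\W,\bm x_k)$ is a polynomial in $\W$ for $k\ge3$. So the losses have the form required by Lemma~\ref{lem:wall}.

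On $\{z=0\}$ the network vanishes on $\bm x_1,\bm x_2$ and equals a linear function $\ip{\bm b(\mathbf Y)}{\cdot}$ on $\bm x_3,\bm x_4,\bm x_5$. The polynomial map $\bm b$ has a Jacobian of rank $2$, as one sees by varying the weights of $o_2$.

\medskip\noindent\textbf{Step 2: The labels.} Let $\delta_k=y_k-f(\W^*,\bm x_k)$. Choose the labels so that
\[
v_1\delta_1o_1(\bm x_1)=3,\qquad v_1\delta_2o_1(\bm x_2)=-3,\qquad v_1\delta_3o_1(\bm x_3)=-1,\qquad\sum_{k=3}^5\delta_k\bm x_k=0 .
\]
The velocities $(p_k,q_k)$ are then $(3,0)$, $(-3,0)$, $(-1,-1)$, $(0,0)$ and $(0,0)$. Thus $\Gamma_\tau=2\tau-3\ge\tau/2$, while both mean velocities equal $-1/5$.

On $\{z=0\}$ the loss is $\cL_0(\mathbf Y)=P(\bm b(\mathbf Y))$, where $P$ is a strongly convex quadratic. By the last condition on the labels, $P$ is minimized at $\bm b(\mathbf Y^*)$. Put $V(\mathbf Y)=(\cL_0(\mathbf Y)-\min P)^{1/2}$.

Consequently there is a neighborhood $\mathcal U$ of $\W^*$ on which the following hold, with constants uniform over nearby datasets and over $\tau\ge2$:
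\begin{itemize}
\item The conclusion of Lemma~\ref{lem:wall} holds.
\item On each side of $\{z=0\}$, every client's $z$-velocity is within $1/10$ of the value above. In particular, every element of $\partial\cL$ has $z$-component at least $1/10$.
\item $V$ is Lipschitz, and $c_1V\le\|\nabla\cL_0\|\le c_2V$ for some $c_1,c_2>0$.
\item The partial gradients $\nabla_{\mathbf Y}\cL_k$ are Lipschitz in $\W$.
\end{itemize}

\noindent\textbf{Step 3: Convergence.} Start near $\W^*$ with $z_0>0$, and put $H_r=\eta_r\tau$. While the iterates remain in $\mathcal U$, the wall gives $z_r>0$. If $z_r$ exceeds a large multiple of $H_r$, no client crosses the kink, and $z_{r+1}\le z_r-H_r/10$. Otherwise $z_r$ and $z_{r+1}$ are both $O(H_r)$. In either case,
\[
z_{r+1}^2\le z_r^2-H_rz_r/10+O(H_r^2).
\]
So $\sup_rz_r^2$ and $\sum_rH_rz_r$ are $O(\epsilon)$, where $\epsilon=z_0^2+\sum_rH_r^2$.

Next, $\mathbf Y_{r+1}=\mathbf Y_r-H_r\nabla\cL_0(\mathbf Y_r)+O(H_rz_r+H_r^2)$. The descent lemma for $\cL_0$ and the Lipschitz property of $V$ give, for some $c_3>0$,
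\[
V(\mathbf Y_{r+1})\le(1-c_3H_r)V(\mathbf Y_r)+O(H_rz_r+H_r^2).
\]
Summing shows that $\sum_rH_rV(\mathbf Y_r)=O(V(\mathbf Y_0)+\epsilon)$. The same bound then holds for the path length $\sum_r\|\mathbf Y_{r+1}-\mathbf Y_r\|$.

This bound is as small as we like if $c$ is small and the data and initialization are close enough to those constructed. By induction, the iterates then never leave a closed ball inside $\mathcal U$. The sequence $\mathbf Y_r$ has finite length and so converges. The sequence $z_r^2$ converges because its increases are summable. The limit lies in $\mathcal U$, where $\dist(0,\partial\cL)\ge1/10$.\qed

\section{Proofs of Theorems~\ref{thm:floor} and~\ref{thm:pos}}\label{app:pos}
\subsection{Cited Results}
Let $\cL$ be locally Lipschitz and semialgebraic. Let $\mathcal D$ be a locally bounded set-valued map with closed graph and nonempty convex values. We say that a bounded sequence
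\[
\W(r+1)=\W(r)-H_r(\bm d_r+\bm n_r)
\]
\emph{follows} $\mathcal D$ if $H_r\to0$, $\sum H_r=\infty$, $\sum H_r\bm n_r$ converges, $\bm d_r$ is bounded, and $\dist(\bm d_r,\mathcal D(\W))\to0$ along every subsequence on which $\W(r)\to\W$.
\begin{enumerate}
\item[(F1)] If a sequence follows $\mathcal D$, then its set of limit points contains a Lipschitz curve $\gamma$, defined on $[0,\infty)$, with $\dot\gamma\in-\mathcal D(\gamma)$ almost everywhere~\cite{bhs}.
\item[(F2)] Call $\mathcal D$ \emph{conservative} if along every Lipschitz curve, at almost every time, $(\cL\circ\gamma)'=\ip{\bm g}{\dot\gamma}$ for all $\bm g\in\mathcal D(\gamma)$. The map $\partial\cL$ is conservative~\cite{davis}. So is the convex hull of the outputs of backpropagation when each occurrence of $\sigma'(0)$ ranges over $[0,1]$~\cite{bp21}.
\item[(F3)] If a sequence with $\sum H_r^2<\infty$ follows a semialgebraic conservative $\mathcal D$, then every limit point satisfies $0\in\mathcal D(\W)$. This is~\cite[Theorem 3.2]{davis} combined with the Sard theorem of~\cite{bp21}.
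\item[(F4)] For $\varepsilon\le\delta$, the points within distance $\varepsilon$ of the zero set of a nonzero polynomial fill at most a fraction $C\varepsilon/\delta$ of any ball of radius $\delta$. Here $C$ depends only on the degree and the dimension~\cite{wongkew}.
\end{enumerate}
Below, $H_r=\eta_r\tau$, and constants may depend on the problem, on $\tau$ and on a bound for the iterates.

\subsection{Proof of Theorem~\ref{thm:floor}}
\noindent\textbf{Upper bound.} Put $\zeta'=(1-1/\tau)\zeta$. The direction $\bm d_r$ is the mean of the $K\tau$ oracle values used in round $r$. Replace each $\bm g_i$ by $\bar{\bm g}$ at the same point. This leaves the sum of the first local steps unchanged, since they are all taken at $\W(r)$. It changes each other term by at most $\zeta$. All local iterates are within $O(\eta_r)$ of $\W(r)$, so the sequence follows $\partial\cL+\mathcal B(0,\zeta')$.

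Suppose the claim fails. By compactness and lower semicontinuity, $\dist(0,\partial\cL)\ge\zeta'+\varepsilon$ on the limit set, for some $\varepsilon>0$. Take the curve from (F1). At almost every time, some $\bm g\in\partial\cL(\gamma)$ satisfies $\|\dot\gamma+\bm g\|\le\zeta'$. By (F2),
\[
(\cL\circ\gamma)'\le-\|\bm g\|(\|\bm g\|-\zeta')\le-\varepsilon^2 .
\]
This is impossible, because $\cL$ is bounded on the limit set.

\medskip\noindent\textbf{Equality.} Let $\cL_1(w)=\zeta'w+\zeta|w|$ and $\cL_2(w)=\zeta'w-\zeta|w|$, with the derivative of $|w|$ taken to be $0$ at $w=0$. Then $\bar g=\cL'=\zeta'$ everywhere, and the dissimilarity is at most $\zeta$.

Consider a round that starts at $w>0$, and measure lengths in units of $\eta_r\zeta/\tau$. Client $2$ moves by $+1$ at each step and ends at $w+\tau$. Client $1$ moves by $-(2\tau-1)$ from positive points, by $-(\tau-1)$ from $0$, and by $+1$ from negative points. It therefore ends in $[-(2\tau-1),\,w-\tau]$, and exactly at $w-\tau$ if $w<\tau$. So the average equals $w$ if $w<\tau$, and lies in $[\frac12,w]$ otherwise. The iterates are positive and nonincreasing, so they converge, and $\cL'=\zeta'$ at their limit.\qed

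\subsection{Proof of Theorem~\ref{thm:pos}}
In both parts $\bm n_r$ is a martingale difference that is bounded while $\W(r)$ is bounded. Stopping at the exit time from a ball shows that $\sum H_r\bm n_r$ converges almost surely on the event of bounded iterates.

\medskip\noindent\textbf{Part (a).} Let $\bm d_r$ be the mean, over clients and local steps, of the full local gradients at the local iterates. Let $\bm n_r$ be the sampling error. Index all $N=Kn$ examples by $k$, and put $\delta_k=f(\W,\bm x_k)-y_k$. As for incremental methods~\cite{pauwels}, the sequence follows the conservative field
\[
\mathcal D(\W)=\prod_jv_jZ(\bm w_j),\qquad Z(\bm w)=\frac1N\sum_k\delta_k\,\partial\sigma(\ip{\bm w}{\bm x_k})\,\bm x_k ,
\]
because the local iterates are within $O(\eta_r)$ of $\W(r)$. By (F3), a limit point $\W$ satisfies $0\in Z(\bm w_j)$ for all $j$.

Freeze the $\delta_k$ at this point, and let $g(\bm w)=\frac1N\sum_k\delta_k\sigma(\ip{\bm w}{\bm x_k})$. Each neuron can approach its limit through any adjacent activation cell, independently of the others. Hence $\partial\cL(\W)=\prod_jv_j\partial g(\bm w_j)$.

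If $\bm w_j\ne0$, the inputs orthogonal to $\bm w_j$ are linearly independent, so all their sign patterns occur near $\bm w_j$. This gives $\partial g(\bm w_j)=Z(\bm w_j)\ni0$; see~\cite{tian} for exact conditions for this sum rule. If $\W\ne0$, there is at least one such $j$. Positive homogeneity of $g$ then gives $0\in\partial g(\bm w_j)\subset\partial g(0)$, which covers the neurons equal to zero. Thus $0\in\partial\cL(\W)$.

\medskip\noindent\textbf{Part (b).} The perturbation is a form of randomized smoothing~\cite{duchi}. Its role here is to place all clients in one smooth piece of the loss.

Fixing an input and all ReLU gates in $\{0,1\}$ makes each pre-activation a polynomial in $\W$. There are finitely many such polynomials. Let $\mathcal Z$ be the zero set of the product of those that are not identically zero. On a ball disjoint from $\mathcal Z$, induction over the layers shows that each pre-activation either has constant sign or vanishes identically. On such a ball, each example's loss is one of finitely many polynomials, and backpropagation returns its true gradient.

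Let $\widetilde\W_r=\W(r)+\delta_r\bm\xi_r$. All local iterates lie in $\mathcal B(\widetilde\W_r,C\eta_r)$. By (F4), this ball meets $\mathcal Z$ with conditional probability $O(\eta_r/\delta_r)$. When it does not, every gradient used in the round is within $O(\eta_r)$ of the corresponding gradient at $\widetilde\W_r$. Let $\bm d_r$ be the conditional mean of $(\W(r)-\W(r+1))/H_r$ given the earlier rounds, and let $\bm n_r$ be the remainder. Then
\[
\bm d_r=\mathbb E_{\bm\xi}\,\nabla\cL(\W(r)+\delta_r\bm\xi)+O(\eta_r+\eta_r/\delta_r).
\]
The expectation lies in the closed convex hull of $\partial\cL(\mathcal B(\W(r),\delta_r))$. Since $\delta_r\to0$ and $\eta_r/\delta_r\to0$, the sequence follows $\partial\cL$. By (F2) and (F3), every limit point is stationary.\qed

\end{document}
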